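# The Latent Dimension of Janossy Pooling for a Linear-Attention Functional: Separation at Polynomial Accuracy and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Janossy pooling networks and linear Transformers are both universal on probability measures, yet one linear attention head computes a functional for which Janossy pooling is known to need about $4^d$ pooled features. That bound concerns accuracy about $4^{-d}$, and for arity $r\ge2$ it holds only in the uniform norm. We determine how the latent dimension required for this functional depends on the accuracy $\varepsilon$, for every fixed arity and arbitrary continuous feature maps and readouts. In the uniform norm it is $(1+\frac1{d\varepsilon})^{\Theta_r(d)}$, up to a factor $d$. The separation is therefore exponential already at accuracy $1/d$, for a bounded Lipschitz target whose Transformer weights lie in $\{0,\pm1\}$. In $L^2$, under the hardest input distribution, the optimal error with $M$ features is $M^{-1/2}$ up to logarithmic factors, for $r\ge2$ and $d\ge3+\log M$. We also prove the conjectured $L^2$ separation for all arities. For the previously studied normalized functional, the true thresholds are $\exp(\Theta_r(d^2))$ in the uniform norm and $16^d$, up to polynomial factors, in $L^2$.

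## 1 Introduction

A network that acts on sets or distributions must compress its input into finitely many pooled numbers. Janossy pooling (Murphy et al., 2019) averages a fixed feature map over $r$-tuples of elements. It includes DeepSets (Zaheer et al., 2017) and relational networks (Santoro et al., 2017). Attention lets the features depend on the input before they are averaged. Both mechanisms are universal, so it is natural to compare the latent dimensions they require.

Zweig & Bruna (2022) obtained an exponential separation between symmetric architectures under an analyticity assumption. With merely continuous maps, polynomial latent dimension suffices on sequences of a fixed length (Wang et al., 2024). Anonymous (2026) recovered an exponential separation by passing to measures on the sphere. Their target is built from

$$
h(\rho)=\int|\langle x,m_\rho\rangle|\,d\rho(x),\qquad m_\rho=\int x\,d\rho(x), \tag{1}
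$$

which a linear Transformer computes with one pooled feature. For a rescaled version $f$ of $h$, they show that $r$-ary pooling needs $M\gtrsim_r4^d/d^{r-1/2}$ features. The bound holds in $L^2$ for $r=1$ and in the uniform norm for all $r$. They conjecture an $L^2$ bound for $r\ge2$ and leave the sharpness of their bound open.

There is also an issue of scale. The rescaling multiplies $h$ by about $4^d$. In terms of $h$, the lower bound is therefore smaller than $1/\varepsilon$, and the exponential cost might be due entirely to exponential precision. This raises the following question.

*Does the separation persist at polynomial accuracy, and what latent dimension does Janossy pooling really need?*

We obtain the following answers.

- **Uniform norm.** For every fixed arity, we determine the logarithm of the required latent dimension up to constant factors and an additive $\log d$. The dimension is exponential in $d$ at accuracy $1/d$, and subexponential at any asymptotically coarser accuracy.
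- **Mean square.** We prove the $L^2$ conjecture, including on the input distribution of Anonymous (2026). We also show that $O(d/\varepsilon^2)$ features suffice under every distribution, and that the exponent $2$ is optimal. In $L^2$, the exponential rescaling is thus unavoidable.
- **Sharpness.** For $f$, the threshold is $\exp(\Theta_r(d^2))$ in the uniform norm and $16^d d^{O_r(1)}$ in $L^2$. The base $16$ remains correct for all subexponential arities.
- **Techniques.** We prove two lemmas on polynomial encoders, which take the place of the Borsuk–Ulam theorem. One produces exact collisions near most members of an orthogonal system. The other bounds the variance that a decoder can recover.

## 2 Related Work

**Latent dimension of pooling.** Wagstaff et al. (2022) and Syed et al. (2026) bound the dimension needed for universality at a fixed set size. Bhattacharyya (2026) proves separations under finite-precision aggregation, whereas our bounds allow exact real features. The closest work is Anonymous (2026). We take from it the functional $h$, the harmonic family of measures, and the device of matching all coefficients of the pooled representation in the variables that encode the barycenter. A related device appears in Syed et al. (2026).

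**Sketching and approximate rank.** Estimating $\int|\langle x,b\rangle|\,d\rho$ for a separately supplied query $b$ is the $\ell_1$ subspace sketch problem. Li et al. (2021) prove a lower bound of order $\varepsilon^{-2}$ bits for it, up to logarithms. Li et al. (2023) treat fixed dimension using spherical harmonics, following Bourgain et al. (1989). Bounds on bits do not constrain exact real features. Our $L^2$ upper bound applies the Cauchy sketch of Indyk (2006) with the cosine estimator of Kane et al. (2010). For $r=1$, the uniform problem is close to that of approximate rank. There, exponential lower bounds go back to Razborov (2003) and Sherstov (2011), and the upper bound by random projection is standard (Lee & Shraibman, 2009). For $r\ge2$ the encoder is nonlinear in $\rho$, and these rank arguments do not directly apply.

**Polynomial maps.** Removing mixed terms by induction on the degree is an idea of Birch (1957). We combine it with an extremal Jacobian minor to control the size and sign of the solution. Our bound on the volume of a polynomial image is in the spirit of Yomdin (1983), with the dependence on dimension made explicit.

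## 3 Setup and main results

**Notation.** We write $\nu_d$ for the uniform probability measure on $\mathbb S^{d-1}$, $\mathcal P_d$ for the set of all probability measures on $\mathbb S^{d-1}$, and $|\cdot|$ for the Euclidean norm. Logarithms are natural. The letters $c,C$ denote positive universal constants, and a subscript $r$ allows dependence on $r$. Throughout, $d\ge3$.

### 3.1 Permutation invariant architectures

The class $\mathcal G_M^{(r)}$ of $r$-ary Janossy pooling networks consists of the functionals

$$
g(\rho)=\phi_2(Z(\rho)),\qquad Z(\rho)=\int\phi_1\,d\rho^{\otimes r},
$$

where $\phi_1:(\mathbb S^{d-1})^r\to\mathbb R^M$ and $\phi_2:\mathbb R^M\to\mathbb R$ are continuous. These classes increase with $r$ and $M$. A one-head linear Transformer has the form

$$
\rho\mapsto\varphi_2\Big(\int\varphi_1\Big(\int\langle\mathcal A_Qx,\mathcal A_Ky\rangle\,\mathcal A_Vy\,d\rho(y)\Big)d\rho(x)\Big),
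$$

with affine maps $\mathcal A_Q,\mathcal A_K,\mathcal A_V$. As Anonymous (2026) observes, it computes $h$ exactly when $\mathcal A_Q,\mathcal A_K$ are the identity, $\mathcal A_V\equiv1$, $\varphi_1(t)=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$, and $\varphi_2$ is the identity. The functional $h$ takes values in $[0,1]$ and is $2$-Lipschitz in the Wasserstein distance $W_1$.

Define the optimal errors

$$
E_\infty(d,r,M)=\inf_{g\in\mathcal G^{(r)}_M}\sup_{\rho\in\mathcal P_d}|g(\rho)-h(\rho)|,\qquad
E_2(d,r,M)=\sup_\pi\inf_{g\in\mathcal G^{(r)}_M}\|g-h\|_{L^2(\pi)},
$$

where $\pi$ ranges over Borel probability distributions on $\mathcal P_d$. Let $M_\infty(d,r,\varepsilon)$ be the least $M$ with $E_\infty(d,r,M)\le\varepsilon$.

The normalized functional of Anonymous (2026) is

$$
f=\Lambda_d(h-\beta_d),\qquad |\Lambda_d|=\Theta(4^dd^{9/4}).
$$

Section 4.1 gives the constants and their input distribution $\pi_d$. These involve a fixed parameter $\eta\in(0,\frac12)$, on which our constants for $f$ may depend. Approximation errors for $f$ are exactly $|\Lambda_d|$ times those for $h$.

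### 3.2 Main results

**Theorem 3.1 (Uniform approximation).** *For every $r\ge1$ there is $c_r>0$ such that, whenever $d\ge1/c_r$ and $0<\varepsilon\le c_r$,*

$$
\Big(1+\frac1{d\varepsilon}\Big)^{c_rd}\ \le\ M_\infty(d,r,\varepsilon)\ \le\ d\,\Big(1+\frac1{d\varepsilon}\Big)^{Cd}.
$$

In particular, $M_\infty(d,r,1/d)=e^{\Theta_r(d)}$, whereas $M_\infty(d,r,\varepsilon)=e^{o(d)}$ if $d\varepsilon\to\infty$.

**Theorem 3.2 (Mean-square approximation).** *Let $r\ge1$ and $M\ge2$.*

1. *We have $E_2(d,1,d(M+1))\le3/\sqrt M$. If $r\ge2$, then $E_2(d,r,M)\le3/\sqrt M$.*
2. *If $d\ge3+\log M$, then $E_2(d,r,M)\ge c_rM^{-1/2}(\log M)^{-5-r/2}$.*
3. *If $d\ge3+\sqrt{\log M}$, then $E_2(d,r,M)\ge M^{-1/2}(er)^{-C}\exp\big(-C\sqrt{\log M\,\log(er)}\big)$.*

**Theorem 3.3 (The normalized functional).** *The following hold for all sufficiently large $d$.*

1. *There is a distribution $\pi'_d$ with $\|f\|_{L^2(\pi_d')}=1$ such that, for all $r,M$ and $g\in\mathcal G_M^{(r)}$,*
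$$
\|g-f\|^2_{L^2(\pi'_d)}\ge1-C_r\frac{Md^{\,r+3}}{16^d},\qquad
\|g-f\|^2_{L^2(\pi_d)}\ge1-C_r\frac{Md^{\,r+1/2}}{4^d}.
$$
*Conversely, under any distribution, DeepSets with $M=O(16^dd^{11/2})$ achieve $L^2$ error at most $\frac12$.*
2. *For fixed $r$, the least $M$ achieving uniform error $\frac12$ for $f$ is $\exp(\Theta_r(d^2))$.*
3. *If $r=e^{o(d)}$, the least $M$ achieving $L^2$ error $\frac12$ for $f$ under every distribution is $16^{d+o(d)}$.*

*Remark 3.4.* By Theorem 3.2(1), no fixed input distribution can witness Theorem 3.1 at polynomial accuracy. The hard inputs must depend on the network.

*Remark 3.5.* The restriction on the arity in Theorem 3.3(3) is needed. Appendix A.4 shows that $M=1$ gives uniform error $\varepsilon$ for $h$ once $r\ge7/\varepsilon$. For $f$, this arity is $O(4^dd^{9/4})$.

*Remark 3.6.* Empirical measures are dense in $\mathcal P_d$. Hence the uniform bounds hold verbatim for networks that must be accurate on sequences of every length.

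Section 4 outlines the arguments, and Appendices A and B contain the complete proofs.

## 4 Proof Sketches

### 4.1 Spherical harmonic preliminaries

For $p\ge3$ and even $q\ge2$, let $Y:\mathbb S^{p-1}\to\mathbb R^L$ list an orthonormal basis of the spherical harmonics of degree $q$, where $L=L_{p,q}$. We use the standard identities (Atkinson & Han, 2012; Ólafsson et al., 2012)

$$
|Y(x)|^2=L,\qquad \int|\langle b,x\rangle|\,Y(x)\,d\nu_p(x)=\gamma_{p,q}Y(b)\quad(b\in\mathbb S^{p-1}),
$$

$$
L_{p,q}=\binom{q+p-2}{p-2}+\binom{q+p-3}{p-2},\qquad
|\gamma_{p,q}|=\frac{\Gamma(\frac p2)\Gamma(\frac{q-1}2)}{2\pi\,\Gamma(\frac{p+q+1}2)}. \tag{2}
$$

For unit vectors $A\in\mathbb R^L$ and $b\in\mathbb R^p$, put

$$
d\rho_{A,b}(x)=\big(1+\eta\langle b,x\rangle+\lambda\langle A,Y(x)\rangle\big)\,d\nu_p(x).
$$

We call $\lambda>0$ *admissible* if the event $\lambda\sup_x|\langle A,Y(x)\rangle|\le\frac12$ has probability at least $\frac12$ for uniform $A$. On this event, $\rho_{A,b}$ is a probability measure. Let $\pi_{p,q,\lambda}$ be its law when $A$ is conditioned on the event and $b$ is independent and uniform. For $p\le d$ we regard $\mathbb S^{p-1}$ as a subset of $\mathbb S^{d-1}$.

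By orthogonality, the barycenter of $\rho_{A,b}$ is $\eta b/p$. Since $|\langle b,x\rangle|\langle b,x\rangle$ is odd in $x$,

$$
h(\rho_{A,b})=\beta_p+a_\lambda\langle A,Y(b)\rangle,\qquad
\beta_p=\frac\eta p\int|x_1|\,d\nu_p,\qquad a_\lambda=\frac{\eta\lambda\gamma_{p,q}}p. \tag{3}
$$

The distribution $\pi_d$ corresponds to $p=d$, $q=q_d:=2\lfloor d/2\rfloor$ and $\lambda=\eta/\sqrt L$. In that case the conditioning is vacuous, $L=\Theta(4^d/\sqrt d)$, and $\Lambda_d$ is defined as $1/a_\lambda$.

### 4.2 Proof sketch of Theorem 3.1

**Step 1: Collisions for polynomial encoders.** Let $\nu$ be a probability vector on a finite set $\Omega$. For a function $a$ on $\Omega$, write $a\nu\in\mathbb R^\Omega$ for the entrywise product.

**Lemma 4.1 (Collision lemma).** *For every $r$ there is $K_r$ with the following property. Let $a_1,\dots,a_B$ be pairwise orthogonal in $L^2(\nu)$, with norms at most $1$. Let $W:\mathbb R^\Omega\to\mathbb R^n$ be a polynomial map of degree at most $r$, and let $\alpha\in(0,1]$. For all but at most $(2n/\alpha)^{K_r}$ indices $b$, there are nonnegative vectors $u,u'$ with*

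$$
\|u\|_1,\|u'\|_1\le\alpha,\qquad W(a_b\nu+u)=W(u').
$$

The coefficients of $W$ are unrestricted and the equality is exact, so the lemma applies to any readout.

**Step 2: An orthogonal system that detects the kink.** We next find many orthogonal functions, each correlated with an absolute value and dominated by a density from one small linear space.

**Lemma 4.2 (Localized plane waves).** *Let $p\ge t\ge1$ and $q\ge2$ be integers, and let $\nu$ be uniform on $\Omega=\{0,\dots,q-1\}^p$. Set*

$$
\kappa=(etq)^{4p/t},\qquad \zeta=\frac1{2\pi q^2\sqrt{2t}}.
$$

*There are a space $\mathcal V$ of real functions on $\Omega$ with $\dim\mathcal V\le\kappa$, a set $\mathcal B\subseteq\Omega$ with $|\mathcal B|\ge q^p/(2\kappa)$, and, for $b\in\mathcal B$, functions $w_b\in\mathcal V$ and $a_b$ and integers $j_b$ such that:*

1. *the $a_b$ are pairwise orthogonal, $|a_b|\le w_b\le\kappa$, and $\mathbb E_\nu w_b=1$;*
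2. *$|j_b|\le pq^2$, and $|\langle b,\omega\rangle-j_b|\le pq^2$ for all $\omega\in\Omega$;*
3. *$\big|\mathbb E_\nu\big[a_b(\omega)\,|\langle b,\omega\rangle-j_b|\big]\big|\ge\zeta/2$.*

**Step 3: Encoding the query in the barycenter.** We split the query $(b,j_b)$ into blocks and represent each block by one atom. This produces a barycenter of constant scale while using few atoms in total. Lemma 4.1 then gives the following bound.

**Lemma 4.3 (Uniform lower bound).** *For every $r$ there are $\delta_r\in(0,1]$ and $p_r$ such that, for all integers $p_r\le p\le d-2$ and $q\ge2$,*

$$
M\le q^{\delta_rp}\quad\Longrightarrow\quad E_\infty(d,r,M)>\frac{\delta_r}{pq^4}.
$$

Optimizing $p$ and $q$ gives the lower bound in Theorem 3.1. The upper bound combines polynomial approximation with a random projection.

### 4.3 Proof sketch of Theorems 3.2 and 3.3

**Step 1: Accurate recovery is rare.** We compare the volume of a polynomial image with the typical size of the Jacobian.

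**Lemma 4.4 (Local recovery).** *Let $W:\mathbb R^k\to\mathbb R^n$ be a polynomial map of degree at most $r$, let $\theta\in(0,1)$, and suppose $k\ge4nr\log(24k/\theta)$. Let $F:O\to\mathbb R^k$ be continuous on an open set $O\subseteq\mathbb R^n$. For $x$ uniform in the unit ball,*

$$
\mathbb P\Big(W(x)\in O,\ |x-F(W(x))|<\frac1{4r}\Big)\le2\theta.
$$

**Step 2: From accurate recovery to correlation.** A weak correlation in high dimension yields accurate recovery inside a random subspace.

**Lemma 4.5 (Explained variance).** *Let the $n$ components of $W:\mathbb R^L\to\mathbb R^n$ be homogeneous polynomials of degrees at most $r$, where $L\ge2$. Let $F:\mathbb R^n\to\mathbb R^L$ be continuous and $A\sim\nu_L$. For every event $\mathcal E$ of probability at least $\frac12$,*

$$
\mathbb E\big[\,|A-F(W(A))|^2\ \big|\ \mathcal E\,\big]\ge1-\frac{Cr^3n\log L}L.
$$

**Step 3: Larger harmonic perturbations.** A typical harmonic is far smaller in the supremum norm than the worst one. This permits much larger values of $\lambda$ than $\eta/\sqrt L$, and accounts for the passage from $4^d$ to $16^d$.

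**Lemma 4.6 (Mean-square lower bound).** *Every $\lambda\le\lambda_{p,q}:=\big(8\sqrt{p\log(9q)}\big)^{-1}$ is admissible. For every admissible $\lambda$ and every $g\in\mathcal G_M^{(r)}$,*

$$
\|g-h\|^2_{L^2(\pi_{p,q,\lambda})}\ge a_\lambda^2\Big(1-\frac{Cr^3n\log L}L\Big),\qquad n=M\binom{p+r}{r-1}.
$$

The lower bounds follow by choosing $p$ and $q$. The upper bound uses a Cauchy sketch.

## 5 Concluding Remarks

The advantage of linear attention over fixed-arity pooling does not rest on exponential precision. In the uniform norm it is exponential at accuracy $1/d$. Under a fixed input distribution, the advantage on the same target is polynomial in $d$ and $1/\varepsilon$, with optimal exponent $2$ in $1/\varepsilon$.

**Limitations.** Theorem 3.1 determines the exponent only up to a factor depending on $r$, and our $c_r$ decays rapidly with $r$. Its upper bound carries an extra factor $d$, which matters when $1/\varepsilon$ is small compared with $\log d$. The $L^2$ bounds for $f$ differ by a polynomial factor in $d$.

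## A Uniform Approximation

The classical facts (T1)–(T6) used below are stated in Appendix C.

### A.1 Proof of Lemma 4.1

In this subsection, norms and balls are those of $\ell_1$ unless indicated otherwise. We use induction on $r$. For $r=0$, take $u=u'=0$. Now let $r\ge1$.

We may assume that some $n\times n$ minor of the Jacobian $DW$ is not identically zero. To see this, add $n$ points of $\nu$-measure zero to $\Omega$, and replace $W(x)$ by $W(x)+\tau x_{\rm new}$, where $x_{\rm new}$ lists the new coordinates. Let $\tau\to0$ along a sequence on which the exceptional set of indices is constant. By compactness, the solutions for each remaining index have a convergent subsequence. Deleting the new coordinates from the limit gives a solution for $W$.

**An extremal minor.** Put $D=nr$, which bounds the degree of every $n\times n$ minor. Let $\Delta=\{x\ge0:\|x\|\le\alpha/4\}$. Choose $z_0\in\Delta$ and a set $S$ of $n$ columns that maximize the absolute value of such a minor. Write $J(x)$ for the submatrix of $DW(x)$ with columns $S$. After rescaling one component of $W$, we have $\det J(z_0)=1$, and all minors are bounded by $1$ on $\Delta$.

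Suppose $\|x-z_0\|\le\tau\alpha/4$. Then $x=z_0+\tau(x^+-x^-)$ with $x^\pm\in\Delta$. Equivalently,

$$
x=x^-+(1+\tau)(y-x^-),\qquad y=\frac{z_0+\tau x^+}{1+\tau}\in\Delta.
$$

By (T1) on the line through $x^-$ and $y$, every minor at $x$ is bounded by $T_D(1+2\tau)\le e^{2D\sqrt\tau}$. Taking $\tau=1/(16D^2)$ shows that all minors are bounded by $2$ on $B(z_0,R)$, where $R=\alpha/(64D^2)$.

By (T2), the minors are $4D^2/R$-Lipschitz on $B(z_0,R/2)$. Hence $\det J\ge\frac12$ on $B(z_0,R/(8D^2))$. Define

$$
s=\frac R{24nD^2},\qquad z=z_0+s\mathbf 1_S,\qquad \mathcal C=\{c\in\mathbb R^S:\|c\|\le s\}.
$$

Then $z+c\ge0$ for $c\in\mathcal C$, and $\det J\ge\frac12$ on $B(z,2s)\subseteq B(z_0,R/2)$.

By Cramer's rule, each entry of $Q(x):=\operatorname{adj}J(x)\,DW(x)$ is zero or a signed minor. Therefore

$$
\|Q(x)y\|_\infty\le2\|y\|\ \text{ for }x\in B(z_0,R),\qquad
\|J(x)^{-1}DW(x)y\|\le4n\|y\|\ \text{ for }x\in B(z,2s). \tag{4}
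$$

**A system of lower degree.** For $c\in\mathbb R^S$, expand

$$
W(z+c+y)=\sum_{j=0}^rW_j(c,y),
$$

with $W_j$ homogeneous of degree $j$ in $y$. The term $W_r=W_r(y)$ does not depend on $c$. Let $U(y)$ list all coefficients of $W_1,\dots,W_{r-1}$, viewed as polynomials in $c$. Padded with zeros, $U$ is a map of degree at most $r-1$ with $n'=n(n+1)^r$ components.

Suppose $U(y)=U(y')$, and put $v=W_r(y)-W_r(y')$. Then

$$
W(z+c+ty)=W(z+c+ty')+t^rv\qquad(c\in\mathbb R^S,\ t\in\mathbb R). \tag{5}
$$

Differentiating in $c$ gives $J(z+c+ty)=J(z+c+ty')$. Differentiating in $t$ and multiplying by the common adjugate gives

$$
Q(z+c+ty)y-Q(z+c+ty')y'=rt^{r-1}\operatorname{adj}J(z+c+ty')\,v.
$$

Let $P_c(y)$ be the coefficient of $t^{r-1}$ in $Q(z+c+ty)y$. It is homogeneous of degree $r$ in $y$, and

$$
P_c(y)-P_c(y')=r\operatorname{adj}J(z+c)\,v. \tag{6}
$$

For $c\in\mathcal C$ and $\|y\|\le1$, apply (4) on $|t|\le R/2$ and then apply (T2) $r-1$ times. This gives

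$$
\|P_c(y)\|_\infty\le H:=2(2D^2/R)^{r-1}.
$$

**Finitely many tests.** The rows of the matrices $\operatorname{adj}J(z+c)$, for $c\in\mathcal C$, form a compact spanning subset of $\mathbb R^n$. Choose $n$ of them with determinant of maximal absolute value. By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$. Let $P^1,\dots,P^n$ be the corresponding components of the maps $P_c$. Whenever $U(y)=U(y')$, equation (6) yields

$$
\sup_{c\in\mathcal C}\|J(z+c)^{-1}v\|\le2n\sum_{i=1}^n|P^i(y)-P^i(y')|. \tag{7}
$$

By (T3), the symmetric $r$-linear form of $P^i$ has norm at most $e^rH$. Thus $P^i$ is $H'$-Lipschitz on $B(0,2)$, where $H'=r2^{r-1}e^rH$. Moreover,

$$
P^i(a\nu)=\langle\psi_i,a^{\otimes r}\rangle_{L^2(\nu^{\otimes r})}\quad\text{for a kernel with }|\psi_i|\le e^rH.
$$

The functions $a_b^{\otimes r}$ are pairwise orthogonal with norms at most $1$. Bessel's inequality gives $\sum_bP^i(a_b\nu)^2\le e^{2r}H^2$.

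Set $\theta=s/(24n^2)$ and $\alpha'=\theta/H'$. Discard the indices with $\max_i|P^i(a_b\nu)|>\theta$, of which there are at most $n(e^rH/\theta)^2$. Also discard the exceptional indices given by the induction hypothesis for $U$ and $\alpha'$, of which there are at most $(2n'/\alpha')^{K_{r-1}}$. Each of $n'$, $H$, $1/\theta$ and $1/\alpha'$ is at most $(2n/\alpha)^{C_r}$. Hence the total number discarded is at most $(2n/\alpha)^{K_r}$ for a suitable $K_r$.

For a remaining index $b$, there are $u_1,u_0\ge0$ of norm at most $\alpha'$ such that $y=a_b\nu+u_1$ and $y'=u_0$ satisfy $U(y)=U(y')$. Since $\|a_b\nu\|\le1$, we have $|P^i(y)-P^i(y')|\le\theta+2H'\alpha'=3\theta$. The left side of (7) is therefore at most $s/4$.

**Exact correction.** First solve

$$
\dot c=-J(z+c)^{-1}v,\qquad c(0)=0.
$$

The speed is at most $s/4$ in $\mathcal C$, so the solution exists up to time $1$. Its endpoint $c_1$ satisfies $\|c_1\|\le s/4$ and $W(z+c_1)=W(z)-v$.

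Next solve

$$
\dot c=-J(x)^{-1}DW(x)y',\qquad x=z+c+ty',\qquad c(0)=c_1.
$$

While $c\in\mathcal C$ and $0\le t\le1$, we have $x\in B(z,2s)$, so (4) bounds the speed by $4n\alpha'\le s/2$. The solution therefore stays in $\mathcal C$ up to time $1$, and $W(x)$ is constant along it. Its endpoint $c_2$ satisfies $W(z+c_2+y')=W(z)-v$.

By (5), $W(z+c_2+y)=W(z)$. Take $u=z+c_2+u_1$ and $u'=z$. Both are nonnegative, with norms at most $\alpha/4+(n+2)s\le\alpha$. ∎

### A.2 Proof of Lemma 4.2

Use the Fourier basis of $\Omega\cong\mathbb Z_q^p$. Let $\mathcal V_j$ consist of the real functions whose frequencies have at most $j$ nonzero entries. Its dimension is the size $V(j)$ of a Hamming ball of radius $j$, and

$$
V(j)=\sum_{i\le j}\binom pi(q-1)^i\le(tq)^j\Big(1+\frac{q-1}{tq}\Big)^p\le(tq)^je^{p/t}.
$$

Put $\ell=\lfloor p/t\rfloor$, so that $V(4\ell)\le\kappa$, and take $\mathcal V=\mathcal V_{2\ell}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V_\ell$, extended to complex functions.

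**The densities.** Fix $b\in\Omega$, and regard $\langle b,\omega\rangle$ as an integer. For real $\theta$, the function $e^{i\theta\langle b,\omega\rangle}$ is a product over coordinates. Its squared Fourier coefficients therefore form a product probability distribution on frequencies. Under this distribution, the expected number of nonzero entries is

$$
\sum_{j=1}^p\operatorname{Var}(e^{i\theta b_j\omega_j})\le p\theta^2q^4.
$$

For $|\theta|\le2\pi\zeta$, this is at most $p/(2t)<(\ell+1)/2$. Hence $\|\Pi e^{i\theta\langle b,\cdot\rangle}\|_2^2\ge\frac12$ for such $\theta$.

Let $E_k=\{\omega:\langle b,\omega\rangle=k\}$. Parseval's identity in $\theta$ gives

$$
\sum_k\|\Pi\mathbf 1_{E_k}\|_2^2=\frac1{2\pi}\int_{-\pi}^\pi\|\Pi e^{i\theta\langle b,\cdot\rangle}\|_2^2\,d\theta\ge\zeta.
$$

Since $\sum_k\nu(E_k)=1$, some nonempty $E=E_{k_b}$ satisfies $\|\Pi\mathbf 1_E\|_2^2\ge\zeta\nu(E)$. Put $\psi=\Pi\mathbf 1_E/\|\Pi\mathbf 1_E\|_2$ and $w_b=\psi^2$. Then $w_b\in\mathcal V$ and $\mathbb Ew_b=1$. Two applications of the Cauchy–Schwarz inequality give $w_b\le V(\ell)\le\kappa$ and

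$$
\mathbb E[w_b\mathbf 1_E]\ge\frac{(\mathbb E[\psi\mathbf 1_E])^2}{\nu(E)}=\frac{\|\Pi\mathbf 1_E\|_2^2}{\nu(E)}\ge\zeta.
$$

**The orthogonal system.** Define

$$
a_b(\omega)=w_b(\omega)\cos\big(2\pi(\langle b,\omega\rangle-k_b)/q\big).
$$

Its frequencies lie within Hamming distance $2\ell$ of $b$ or $-b$ modulo $q$. Select $\mathcal B$ greedily, deleting after each choice $b$ the balls of radius $4\ell$ around $\pm b$. Then $|\mathcal B|\ge q^p/(2\kappa)$, and the selected functions have disjoint Fourier supports. This proves (1) of the lemma.

**The correlation.** Put $I(j)=\mathbb E[a_b\,|\langle b,\omega\rangle-j|]$. For integers $k$, we have $|k+1|-2|k|+|k-1|=2\cdot\mathbf 1_{k=0}$. Hence

$$
I(k_b-1)-2I(k_b)+I(k_b+1)=2\,\mathbb E[w_b\mathbf 1_E]\ge2\zeta.
$$

Some $j_b\in\{k_b-1,k_b,k_b+1\}$ therefore has $|I(j_b)|\ge\zeta/2$. The remaining bounds follow from $0\le\langle b,\omega\rangle\le p(q-1)^2$. ∎

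### A.3 Proof of Lemma 4.3

Fix an integer $t=t(r)$ so large that

$$
\frac{4(1+\log_2(et))}t\,\big((r+3)K_r+2\big)\le1.
$$

Apply Lemma 4.2 with $p\ge t$. Since $q\ge2$, our choice gives $\kappa^{(r+3)K_r+2}\le q^p$. Put $\alpha=\zeta/(8pq^2)$. Because $\kappa\ge q^{4p/t}$, we can choose $p_r\ge t$ so that $2\cdot4^r/\alpha\le\kappa$ for all $p\ge p_r$ and $q\ge2$. Let $g\in\mathcal G_M^{(r)}$ with $M\le q^{4p/t}\le\kappa$.

**Embedding in the sphere.** For $\omega\in\Omega$ and $b\in\mathcal B$, define vectors in $\mathbb R^d$ by

$$
x_\omega=\Big(\frac\omega{2q\sqrt p},\ \frac12,\ *,\ 0,\dots,0\Big),\qquad
v_b=\Big(\frac b{q\sqrt p},\ -\frac{j_b}{pq^2},\ 0,\dots,0\Big),
$$

where the nonnegative entry $*$ makes $x_\omega$ a unit vector. Then

$$
\langle x_\omega,v_b\rangle=\frac{\langle b,\omega\rangle-j_b}{2pq^2}.
$$

For $y\in\mathbb R^\Omega$, let $\bar y=\frac12\sum_\omega y(\omega)(\delta_{x_\omega}+\delta_{-x_\omega})$. This signed measure has first moment zero.

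Split the first $p$ coordinates into $t$ blocks of size at most $2p/t$, and let coordinate $p+1$ form one more block. Write $v_b=\sum_iv_b^{(i)}$ accordingly. Omitting zero blocks, set

$$
\tau_b=\sum_i|v_b^{(i)}|\,\delta_{v_b^{(i)}/|v_b^{(i)}|}.
$$

This nonnegative measure has first moment $v_b$ and mass at most $\sqrt t+1$. All the $\tau_b$ are supported on one set of at most $tq^{2p/t}+2\le\kappa$ points. Consequently, the measures $\mu_b=\tau_b+\overline{w_b\nu}$ lie in one linear space $\mathcal U$ of dimension at most $2\kappa$.

**A collision.** Extend $Z$ to signed measures by the same formula. For $\mu\in\mathcal U$, the quantity $Z(\mu+\bar y)$ is a polynomial of degree at most $r$ in the coordinates of $\mu$. Its coefficients are polynomials of degree at most $r$ in $y$. Let $W(y)$ list these coefficients together with $\sum_\omega y(\omega)$. The number of components is

$$
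n\le M(2\kappa+1)^r+1\le4^r\kappa^{r+1}.
$$

Apply Lemma 4.1 to the map $y\mapsto W(\kappa y)$, the functions $a_b/\kappa$, and the radius $\alpha/\kappa$. The number of exceptional indices is at most

$$
(2n\kappa/\alpha)^{K_r}\le\kappa^{(r+3)K_r}\le q^p/\kappa^2<|\mathcal B|.
$$

Thus $W(a_b\nu+u)=W(u')$ for some $b\in\mathcal B$ and some $u,u'\ge0$ of $\ell_1$ norm at most $\alpha$. Define

$$
\mu=\mu_b+\overline{a_b\nu+u},\qquad \mu'=\mu_b+\overline{u'}.
$$

Both measures are nonnegative, since $|a_b|\le w_b$. They have the same mass $\bar m\in[1,4\sqrt t]$ and the same first moment $v_b$, and $Z(\mu)=Z(\mu')$. By homogeneity of $Z$, the probability measures $\rho=\mu/\bar m$ and $\rho'=\mu'/\bar m$ satisfy $g(\rho)=g(\rho')$. However,

$$
|h(\rho)-h(\rho')|=\frac1{\bar m^2}\Big|\int|\langle x,v_b\rangle|\,d(\mu-\mu')\Big|
\ge\frac{\zeta/2-2\alpha pq^2}{2pq^2\bar m^2}\ge\frac\zeta{128\,tpq^2}.
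$$

The uniform error of $g$ is at least half of this, hence at least $ct^{-3/2}/(pq^4)$. Any sufficiently small $\delta_r\le4/t$ proves the lemma. ∎

### A.4 Proof of Theorem 3.1

Write $\xi=1/(d\varepsilon)$.

**Lower bound.** By Lemma 4.3, $M_\infty>q^{\delta_rp}$ whenever $p_r\le p\le d-2$ and $pq^4\le\delta_r/\varepsilon$.

If $\delta_r\xi\le16$, take $q=2$ and $p=\lfloor\delta_r/(32\varepsilon)\rfloor\le d/2$. These values are allowed when $d$ is large and $\varepsilon$ is small in terms of $r$. We obtain $\log M_\infty\ge c_r/\varepsilon\ge c_rd\log(1+\xi)$.

If $\delta_r\xi>16$, take $p=d-2$ and $q=\lfloor(\delta_r\xi)^{1/4}\rfloor\ge2$. Since $\xi\le(2q)^4/\delta_r$, we have $\log q\ge c_r\log(1+\xi)$, and the same conclusion follows.

**Upper bound.** It suffices to take $r=1$. Truncate the Chebyshev series

$$
|t|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(t)
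$$

at $j=\lceil2/\varepsilon\rceil$. This gives a polynomial $P(t)=\sum_{j\le k}P_jt^j$ of degree $k\le6/\varepsilon$ with error at most $\varepsilon/4$ on $[-1,1]$. The absolute coefficients of $T_j$ sum to at most $3^j$, so $\sum_j|P_j|\le2\cdot3^k$.

If $\xi\ge1$, pool all monomials of degree at most $k$. The pooled values determine $\int P(\langle x,m_\rho\rangle)\,d\rho$ through a polynomial readout. Their number is

$$
\binom{d+k}d\le(e(1+6\xi))^d\le(1+\xi)^{Cd}.
$$

If $\xi<1$, write $P(\langle x,m\rangle)=\langle\Phi(x),\Psi(m)\rangle$, where

$$
\Phi(x)=\bigoplus_j|P_j|^{1/2}x^{\otimes j},\qquad \Psi(m)=\bigoplus_j\operatorname{sign}(P_j)|P_j|^{1/2}m^{\otimes j}.
$$

On the unit ball, both have squared norm at most $2\cdot3^k$. Take an $\varepsilon/8$-net $\mathcal N$ of the ball with at most $(24/\varepsilon)^d$ points. By (T6), there is a linear map $G$ into dimension

$$
O\big(9^k\varepsilon^{-2}d\log(24/\varepsilon)\big)\le de^{C/\varepsilon}
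$$

that changes $\langle\Phi(x),\Psi(m)\rangle$ by at most $\varepsilon/4$ for all $x,m\in\mathcal N$.

Interpolate $G\Phi$ and $G\Psi$ from $\mathcal N$ by a continuous partition of unity subordinate to balls of radius $\varepsilon/4$. The resulting maps satisfy

$$
\big|\langle\tilde\Phi(x),\tilde\Psi(m)\rangle-|\langle x,m\rangle|\big|\le\varepsilon
$$

for all $x,m$ in the unit ball. Pool $(x,\tilde\Phi(x))$, extend $\tilde\Psi$ continuously to $\mathbb R^d$, and output $\langle\int\tilde\Phi\,d\rho,\tilde\Psi(m_\rho)\rangle$. Since $1/\varepsilon=d\xi\le2d\log(1+\xi)$, the latent dimension is at most $d(1+\xi)^{Cd}$. ∎

For Remark 3.5, the single feature $\phi_1(x_0,\dots,x_k)=\sum_jP_j\prod_{i=1}^j\langle x_0,x_i\rangle$ pools to $\int P(\langle x,m_\rho\rangle)\,d\rho$. Its arity is $k+1\le7/\varepsilon$.

## B Mean-Square Approximation

### B.1 Proof of Lemma 4.4

For all but finitely many $\tau$, the map $W(x)+\tau(x_1,\dots,x_n)$ has an $n\times n$ Jacobian minor that is not identically zero. A point satisfying the event for $W$ also satisfies it for all sufficiently small $\tau$. By Fatou's lemma, we may therefore assume that $W$ has such a minor.

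Let $\mathbb B$ be the unit ball of $\mathbb R^k$. Let $\mu>0$ be the maximum absolute value of the $n\times n$ minors of $DW$ on $3\mathbb B$.

**Volume of the image.** By Sard's theorem, the map

$$
\Psi(x,y)=x+DW(x)^\top y,\qquad(x,y)\in\mathbb R^k\times\mathbb R^n,
$$

has a regular value $\xi\in\mathbb B$. Thus $\Sigma=\Psi^{-1}(\xi)$ is a smooth $n$-dimensional manifold. Let $\Sigma_3$ be its part with $|x|\le3$.

Let $w\in W(\mathbb B)$ be a regular value of $W$, and let $x$ be a point of $W^{-1}(w)$ nearest to $\xi$. Then $|x-\xi|\le2$. By Lagrange multipliers, $(x,y)\in\Sigma_3$ for some $y$. Hence the image of $\Sigma_3$ under $(x,y)\mapsto W(x)$ covers $W(\mathbb B)$ up to a null set. The area formula gives

$$
\operatorname{vol}W(\mathbb B)\le\int_{\Sigma_3}|dW_1\wedge\dots\wedge dW_n|\le\mu\sum_{|S|=n}\int_{\Sigma_3}|dx_S|.
$$

Each integral on the right equals the integral, over $a\in[-3,3]^n$, of the number of nondegenerate solutions in $\Sigma_3$ of the system $\Psi=\xi$, $x_S=a$. This system has $k$ equations of degree at most $r$ and $n$ linear equations. By (T5), it has at most $r^k$ such solutions. Therefore

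$$
\operatorname{vol}W(\mathbb B)\le\mu(6k)^nr^k. \tag{8}
$$

**The typical Jacobian.** Let $P$ be a minor attaining $\mu$, with column set $S$. Its degree is at most $D=n(r-1)$. By (T1) on lines through the origin, $\sup_{\mathbb B}|P|\ge6^{-D}\mu$. Put $K=24k/\theta$. By (T4), the set

$$
\{x\in\mathbb B:|P(x)|<\tfrac12\mu K^{-D}\}
$$

has relative volume at most $\theta$. Let $E$ be the event in the lemma with this set removed.

**Comparison.** The map $x\mapsto(W(x),x_{S^c})$ has Jacobian determinant $\pm P$. By (T5), it is at most $r^n$-to-one on $E$. It sends $E$ into

$$
\Big\{(w,z):w\in W(\mathbb B)\cap O,\ |z-F(w)_{S^c}|<\frac1{4r}\Big\}.
$$

Write $\omega_j$ for the volume of the unit ball in $\mathbb R^j$. The area formula gives

$$
\tfrac12\mu K^{-D}\operatorname{vol}E\le r^n\operatorname{vol}W(\mathbb B)\,\omega_{k-n}(4r)^{n-k}.
$$

Using (8), $\omega_{k-n}\le k^n\omega_k$, and $r\le k$, we obtain

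$$
\frac{\operatorname{vol}E}{\omega_k}\le2\cdot4^{-k}K^D(24k^2r^2)^n\le\theta\,4^{-k}K^{5nr}\le\theta.
$$

The last inequality follows from $k\ge4nr\log K$. Adding back the removed set proves the lemma. ∎

### B.2 Proof of Lemma 4.5

Let $e(A)=F(W(A))/|F(W(A))|$, with $e(A)=0$ when the denominator vanishes. Put $\sigma=\langle A,e(A)\rangle$. Then $|A-F(W(A))|^2\ge1-\sigma_+^2$. Conditioning on $\mathcal E$ at most doubles $\mathbb E\sigma_+^2$, so it suffices to prove

$$
\mathbb E\sigma_+^2\le\frac{Cr^3n\log L}L.
$$

Replacing $r$ by $\max(r,2)$ affects only $C$, so assume $r\ge2$. Set $k=\lceil4(n+1)r\log(24L^2)\rceil$. If $k\ge L$, the claim is trivial for large $C$. Assume $k<L$.

Fix a linear isometry $G:\mathbb R^k\to\mathbb R^L$. For $x\ne0$, put $y=x/|x|$ and $e=e(Gy)$. By homogeneity, the $n+1$ polynomials $(W(Gx),|x|^2)$ determine $|x|$ and $W(Gy)$ continuously. They therefore define the decoder $|x|\,G^\top e/|G^\top e|$, which is continuous on the open set where it is defined. Lemma 4.4 with $\theta=1/L$ shows that, for $y\sim\nu_k$,

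$$
\mathbb P\Big(G^\top e\ne0,\ \Big|y-\frac{G^\top e}{|G^\top e|}\Big|<\frac1{4r}\Big)\le\frac2L. \tag{9}
$$

Now choose $G$ uniformly at random and independently of $y$, so that $A=Gy$ is uniform. Write $G^\top e=\sigma y+z$ with $z\perp y$. Given $(A,y)$, the restriction of $G$ to $y^\perp$ is a uniformly random isometry into $A^\perp$. Hence

$$
\mathbb E[\,|z|^2\mid A,y\,]\le\frac{k-1}{L-1}\le\frac kL.
$$

With conditional probability at least $\frac12$, we thus have $|z|^2\le2k/L$. If also $\sigma\ge\delta:=6r\sqrt{k/L}$, then the angle between $G^\top e$ and $y$ is at most $|z|/\sigma<1/(4r)$. By (9), $\mathbb P(\sigma\ge\delta)\le4/L$. Therefore $\mathbb E\sigma_+^2\le(36r^2k+4)/L$, as required. ∎

### B.3 Proof of Lemma 4.6

**Admissibility.** Take a $1/(4q)$-net of $\mathbb S^{p-1}$ with at most $(9q)^p$ points. Every point of the sphere is within geodesic distance $1/(2q)$ of the net. By Bernstein's inequality (T2) on great circles, $\sup_x|\langle A,Y(x)\rangle|$ is at most twice the maximum over the net.

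Since $|Y(x)|^2=L$, (T6) gives $\mathbb P(|\langle A,Y(x)\rangle|\ge t)\le2e^{-t^2/2}$ for each $x$. Take $t=2\sqrt{p\log(9q)}$. By a union bound, the supremum is at most $2t$ with probability at least $\frac12$. This proves the first assertion.

**The error bound.** Expanding the product of the $r$ densities gives

$$
Z(\rho_{A,b})=Z_0(b)+\sum_{j=1}^r\ \sum_{|I|\le r-j}b^I\,W_{j,I}(A).
$$

Here $I$ is a multi-index, $Z_0$ is a polynomial, and $W_{j,I}:\mathbb R^L\to\mathbb R^M$ is homogeneous of degree $j$. Collect these maps into $W$. The number of components is

$$
M\sum_{i=0}^{r-1}\binom{p+i}i=M\binom{p+r}{r-1}=n.
$$

Thus $(g(\rho_{A,b})-\beta_p)/a_\lambda=\tilde g(W(A),b)$ for a continuous function $\tilde g$ on $\mathbb R^n\times\mathbb S^{p-1}$. The map $F(w)=\int\tilde g(w,b)Y(b)\,d\nu_p(b)$ is continuous. By (3) and Bessel's inequality,

$$
\int|g(\rho_{A,b})-h(\rho_{A,b})|^2\,d\nu_p(b)\ge a_\lambda^2\,|A-F(W(A))|^2.
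$$

Average over $A$ and apply Lemma 4.5. ∎

### B.4 Proof of Theorem 3.2

**Upper bound.** Let $\{\chi_i\}$ be a finite continuous partition of unity on the sphere, subordinate to balls of radius $\delta$ around points $x_i$. Then

$$
h_\delta(\rho)=\sum_i|\langle x_i,m_\rho\rangle|\int\chi_i\,d\rho
$$

lies in $[0,1]$ and is within $\delta$ of $h(\rho)$. Let $\xi_{ij}$, for $j\le M$, be independent standard Cauchy variables. Set

$$
\psi_j(x)=\sum_i\xi_{ij}\chi_i(x)\,x_i,\qquad
y_j=\iint\langle\psi_j(x),x'\rangle\,d\rho(x)\,d\rho(x').
$$

For fixed $\rho$, the $y_j$ are independent Cauchy variables of scale $h_\delta(\rho)$. In particular, $\mathbb E\cos y_j=e^{-h_\delta(\rho)}\in[1/e,1]$. The function $t\mapsto-\log\max(t,1/e)$ is $e$-Lipschitz, so

$$
g(\rho)=-\log\max\Big(\frac1M\sum_j\cos y_j,\ \frac1e\Big)
$$

satisfies $\mathbb E|g(\rho)-h_\delta(\rho)|^2\le e^2/M$.

For any $\pi$, Fubini's theorem gives a realization of the $\xi_{ij}$ with $\|g-h\|_{L^2(\pi)}\le e/\sqrt M+\delta$. This is at most $3/\sqrt M$ for small $\delta$. The network belongs to $\mathcal G_M^{(2)}$. It also belongs to $\mathcal G^{(1)}_{d(M+1)}$, by pooling $(x,\psi_1,\dots,\psi_M)$. This proves part 1.

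**Lower bounds.** Fix $\eta=\frac14$ and $3\le p\le d$. Put

$$
n=M\binom{p+r}{r-1},\qquad N=r^3n\log(2rn).
$$

For a large universal $C_1$, the condition $L\ge C_1N$ makes the factor in parentheses in Lemma 4.6 at least $\frac12$. Let $q\ge2$ be the least even integer with $L_{p,q}\ge C_1N$. Applying Lemma C.1 to $L_{p,q-2}<C_1N$ gives

$$
L_{p,q}\le C_1p^2N,\qquad p+q\le CpN^{1/(p-2)}.
$$

For $\lambda=\lambda_{p,q}$, the same lemma and (3) give $a_\lambda^2\ge c\,L_{p,q}^{-1}(p+q)^{-8}$. Lemma 4.6 now yields

$$
E_2(d,r,M)\ge c\,p^{-5}N^{-\frac12-\frac4{p-2}}. \tag{10}
$$

For part 2, take $p=2+\lceil\log M\rceil$. Then $N\le C_rMp^r$ and $N^{4/(p-2)}\le C_r$, so (10) gives the claim.

For part 3, take $p=2+\big\lceil\sqrt{\log M/\log(er)}\,\big\rceil$. Since $\binom{p+r}{r-1}\le r^{p+1}$, we have $N\le M(er)^{Cp}\log(2M)$. Hence

$$
E_2(d,r,M)\ge M^{-1/2}\,M^{-4/(p-2)}\,(er)^{-Cp}\,(\log 2M)^{-9/2}.
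$$

Each of the last three factors is at least $(er)^{-C}\exp\big(-C\sqrt{\log M\log(er)}\big)$, which proves the claim. ∎

### B.5 Proof of Theorem 3.3

**Part 1.** Take $p=d$, so that $n\le C_rMd^{r-1}$ in Lemma 4.6. For $\pi_d$, we have $\Lambda_da_\lambda=1$ and $L=\Theta(4^d/\sqrt d)$. Lemma 4.6 gives the stated bound.

To construct $\pi_d'$, let $q$ be the largest even integer with $L_{d,q}\le16^d/d^3$. For large $d$, we have $q\ge q_d$. Lemma C.1 then gives $q=O(d)$ and $L_{d,q}\ge16^d/(4d^3)$. At $\lambda=\lambda_{d,q}$, it also gives

$$
\Lambda_d^2a_\lambda^2\ge c\,\frac{16^dd^{9/2}}{d^2\cdot d\log d\cdot d^4L_{d,q}}\ge\frac{c\sqrt d}{\log d}\ge1.
$$

Decrease $\lambda$ until $|\Lambda_da_\lambda|=1$, and set $\pi'_d=\pi_{d,q,\lambda}$. By (3), $f(\rho_{A,b})=\pm\langle A,Y(b)\rangle$, so $\|f\|_{L^2(\pi'_d)}=1$. Lemma 4.6, with $\log L_{d,q}\le3d$, gives the stated bound.

For the converse, the construction in Appendix B.4 achieves error at most $\frac12$ for $f$ with $d(\lceil36\Lambda_d^2\rceil+1)=O(16^dd^{11/2})$ features.

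**Part 2.** Apply Theorem 3.1 with $\varepsilon=1/(2|\Lambda_d|)$. In this case $d\log(1+\frac1{d\varepsilon})=\Theta(d^2)$.

**Part 3.** The upper bound follows from part 1. For fixed $\delta\in(0,1)$ and $M=\lceil16^{(1-\delta)d}\rceil$, Theorem 3.2(3) gives

$$
|\Lambda_d|\,E_2(d,r,M)\ge4^{\delta d}e^{-o(d)}\to\infty.
$$

Since $E_2$ is nonincreasing in $M$, the lower bound follows. ∎

## C Auxiliary Tools

We use the following classical facts. For (T1) and (T2), see Borwein & Erdélyi (1995).

**(T1) Chebyshev's inequality.** If a polynomial $P$ of degree at most $D$ is bounded by $1$ on $[-1,1]$, then $|P(t)|\le T_D(|t|)=\cosh(D\operatorname{arcosh}|t|)$ for $|t|\ge1$.

**(T2) Markov's and Bernstein's inequalities.** On an interval of length $R$, a polynomial of degree at most $D$ satisfies $\|P'\|_\infty\le(2D^2/R)\|P\|_\infty$. A trigonometric polynomial of degree at most $q$ satisfies $\|P'\|_\infty\le q\|P\|_\infty$.

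**(T3) Polarization.** If a homogeneous polynomial of degree $r$ is bounded by $H$ on the unit ball of a normed space, then its symmetric $r$-linear form has norm at most $(r^r/r!)H\le e^rH$.

**(T4) Remez inequality** (Brudnyi & Ganzburg, 1973). Let $V\subset\mathbb R^k$ be a convex body, let $E\subseteq V$ have positive volume, and let $\deg P\le D$. Then

$$
\sup_V|P|\le\Big(\frac{4k\operatorname{vol}V}{\operatorname{vol}E}\Big)^D\sup_E|P|.
$$

**(T5) Bézout's inequality** (Bochnak et al., 1998). The number of nondegenerate real solutions of a square polynomial system is at most the product of the degrees.

**(T6) Concentration on the sphere** (Ball, 1997; Johnson & Lindenstrauss, 1984). For $A\sim\nu_L$ and $s\ge0$, we have $\mathbb P(A_1\ge s)\le e^{-Ls^2/2}$. For $N\ge2$ vectors of norm at most $1$ and $\delta\in(0,1)$, some linear map into dimension $O(\delta^{-2}\log N)$ changes every inner product among them by at most $\delta$.

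**Lemma C.1 (Harmonic scales).** *For $p\ge3$ and $q\ge0$,*

$$
L_{p,q}\ge\Big(1+\frac q{p-2}\Big)^{p-2},\qquad L_{p,q+1}\le pL_{p,q}.
$$

*If $q\ge p-2$, then $L_{p,q+1}\le2L_{p,q}$. For even $q\ge2$, we have $\gamma_{p,q}^2L_{p,q}\ge c(p+q)^{-4}$.*

*Proof.* The first bound follows from (2) and $\binom nk\ge(n/k)^k$. For $q\ge1$, increasing $q$ by one multiplies each binomial coefficient in (2) by at most $(q+p-2)/q$. Together with $L_{p,0}=1$ and $L_{p,1}=p$, this gives both ratio bounds.

By Stirling's formula, $\Gamma(z/2)^2=\Theta(2^{-z}z^{-1/2}\Gamma(z))$ uniformly for $z\ge1$. Thus (2) gives

$$
\gamma_{p,q}^2=\Theta\Big(\sqrt{\frac{p+q}{pq}}\ \frac{\Gamma(p)\Gamma(q-1)}{\Gamma(p+q+1)}\Big),\qquad
L_{p,q}=\frac{(2q+p-2)\,\Gamma(p+q-2)}{\Gamma(q+1)\Gamma(p-1)}.
$$

The product is $\Theta\big(p^{1/2}q^{-5/2}(p+q)^{-3/2}\big)$, which is at least $c(p+q)^{-4}$. ∎
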